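\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}

\newcommand{\bal}{\mathrm{bal}}
\newcommand{\cred}{\mathrm{cr}}
\newcommand{\inc}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\valid}{\mathrm{valid}}

\title{Who Pays for Broadcast? Bounding the Gain of Rational Coalitions in a Monetary System Without Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present Affidavit, an asynchronous, consensus-free monetary system for $N$ agents, of which at most $t<N/3$ are Byzantine and the rest are rational. The Hearsay system of Georghiades, Streit and Garg addresses the same setting, but its equilibrium covers only one deviating agent and relies on that agent's fear of being indispensable to a quorum. Affidavit instead pays for each message against a signed receipt.

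We assume ideal signatures, free local computation, a cost $c$ per message (zero inside a coalition), and payments that their payers can afford and find worth the fee. Earned fee credits count as wealth. If no agent is actually Byzantine, then no coalition of fewer than $N-2t$ agents gains anything by deviating, under any schedule. If $N>3t+k$, a coalition of at most $k$ agents gains at most $2tc$ per member over an entire execution, however long, apart from any extra fee income that Byzantine agents direct to it. For coalitions that maximize their worst-case payoff, the same bound holds without this exception, for every $N>3t$ and every coalition of fewer than $N-2t$ agents.

We also prove three lower bounds for deterministic, quiescent systems without locked collateral. If $N\le 3t+k$, a coalition of at most $k$ agents can double-spend with Byzantine help. In some execution with faults, a single agent can gain $tc$. Finally, keeping the gain bounded requires a transaction fee of at least $ct^2/4$. Affidavit charges $2(1+\delta)(N^2-1)c$, for any chosen profit margin $\delta\ge0$.
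\end{abstract}

\section{Introduction}

A distributed monetary system lets a group of agents transfer money without a bank. The best-known designs place all transactions in a common order, using either Nakamoto consensus \cite{nakamoto} or classical Byzantine consensus. A more recent family does without this order. Guerraoui et al.\ \cite{guerraoui} observed that accounts with a single owner do not need consensus, and several systems now settle a payment with one broadcast \cite{collins,auvolat,fastpay}. These systems take it for granted that more than two thirds of the agents obey the protocol, even though obedience is costly.

Georghiades, Streit and Garg \cite{hearsay} dropped this premise. In their system, Hearsay, every agent that is not Byzantine is rational, and their incentive theorem states that no single rational agent profits from deviating. The reason is that the Byzantine agents might all fall silent, in which case every rational agent is needed for a quorum. This leaves three gaps. First, rational agents are assumed not to collude, and the authors pose resilience to coalitions as an open problem. Second, the guarantee depends on what agents believe about faults. In a run without faults, an agent can drop a peer and keep all its fees, so its gain grows with every transaction (Remark~\ref{rem:hearsay}). Third, when $N=3t+1$, one rational agent can double-spend if the Byzantine agents help it (Theorem~\ref{thm:lower}).

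The second gap cannot be closed completely. In a broad class of games with costly messages, no strategy is a best response to every pattern of failures \cite{bartheory,regret}. We show that the part of the gain that Byzantine agents do not themselves supply can nevertheless be held to two messages per faulty peer, over the whole life of the system. In the model of Section~\ref{sec:model}, where a message costs $c$ and is free inside a coalition, our contributions are as follows.
\begin{itemize}
\item \emph{The Affidavit protocol.} It is deterministic and fully asynchronous, tolerates $t<N/3$ Byzantine agents, and needs no consensus, collateral or trusted observer. Its fee is $1+\delta$ times the communication cost of a transaction in a fault-free run, for any chosen $\delta\ge0$.
\item \emph{An incentive theorem for coalitions that does not depend on beliefs.} Without faults, compliance is an exact equilibrium against all coalitions of fewer than $N-2t$ agents. With faults and $N>3t+k$, a coalition of at most $k$ agents gains at most $2tc$ per member, plus any increase in the fee income that Byzantine agents give it. For worst-case payoffs this last term disappears, and coalitions of $t$ agents are covered even at $N=3t+1$.
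\item \emph{Lower bounds.} For deterministic, quiescent systems without collateral, the threshold $N>3t+k$ is exact, the constant $2tc$ is optimal within a factor of two for a single agent, and the fee has optimal order when $t=\Theta(N)$ and $\delta=O(1)$.
\end{itemize}
When faults occur, our equilibrium is thus approximate, whereas that of \cite{hearsay} is stated as exact under an assumption on beliefs. The second lower bound shows that an additive error is unavoidable once the guarantee must hold for every failure pattern.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} gives the model. Section~\ref{sec:rb} presents our broadcast primitive. Section~\ref{sec:aff} builds Affidavit on it and proves correctness. Section~\ref{sec:inc} proves the incentive theorem, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:future} discusses what remains open.

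\section{Related Work}\label{sec:related}

The closest work is Hearsay \cite{hearsay}, which adds retaliation to Bracha's reliable broadcast \cite{bracha} and fees to the transfer protocol of \cite{auvolat}. We keep its specification, its explicit dependencies, and its idea of fee credits that a later transaction converts into balance. Hearsay credits every agent for every transaction, whereas Affidavit credits only acknowledged messages. Our vote certificates are the standard ones of Reiter's echo multicast \cite{reiter} and FastPay \cite{fastpay}.

The study of Byzantine and rational agents with costly communication goes back to the BAR model of Aiyer et al.\ \cite{bar}, whose agents guard against the worst case. Abraham et al.\ defined equilibria that withstand both coalitions and faults \cite{adgh06}, and later work implemented them asynchronously when messages are free \cite{adgh19}. Clement et al.\ \cite{bartheory} and Wong et al.\ \cite{regret} showed that message costs rule out such exact guarantees. Our bound of $tc$ is a quantitative form of their observation that a message to a failed agent is wasted. Vila\c{c}a et al.\ \cite{nbart} handle asynchrony, message costs and coalitions together, for a one-shot data transfer with worst-case payoffs and a trusted observer who hands out rewards. We know of no earlier asynchronous broadcast or payment protocol with costly messages and no trusted party that bounds a coalition's gain, execution by execution, independently of the number of transactions.

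Incentives for validators have mostly been studied on top of consensus. Some analyses rely on validators being pivotal \cite{pivotal}, and others reward signatures recorded by consensus \cite{posbft}. Amoussou-Guenou et al.\ \cite{fairness} showed that rewards assigned block by block cannot be fair in an asynchronous network. We avoid that obstacle by letting rewards be claimed arbitrarily late. Fassman et al.\ \cite{bfm} obtain unilateral incentive compatibility for certified dissemination using a central planner. They also show that two validators can always profit by sharing keys and skipping the messages between them. As in \cite{nbart,friends}, we regard such internal savings as harmless, and we model them by making internal messages free.

Several of our ingredients are known. Sprite \cite{sprite} pays for forwarding against receipts, through a central clearing service. PayWord \cite{payword} lets the latest token stand for all earlier ones. Brick \cite{brick} pays a committee for each acknowledged update, relying on a blockchain and collateral. The count $N>3t+k$ is the quorum arithmetic of Flexible BFT \cite{flexible}. Bounding the honest payoff from below and the deviating payoff from above is the method of FruitChains \cite{fruit}. What we add is a receipt that only its addressee can cash, that pays both endpoints, and that is capped by fees already collected. This allows rewards to be settled without consensus, by the same agents whose work is being rewarded.

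\section{Model}\label{sec:model}

There are $N$ known agents and a parameter $t\ge1$ with $N>3t$. Links are authenticated and reliable, and an adversarial scheduler chooses arbitrary finite delays. Signatures are ideal. A set $B$ of at most $t$ agents is Byzantine, and the others are rational. We single out a nonempty \emph{coalition} $C$ of rational agents. The remaining rational agents form the set $H$ and are called \emph{loyal}.

In a \emph{compliant} execution, all rational agents follow the protocol and are called \emph{correct}. In a \emph{deviation}, the correct agents are those in $H$, and $C$ behaves arbitrarily. Agents that are not correct may share keys and see all traffic. They cannot sign or send in the name of a correct agent. A Byzantine agent is \emph{silent} if it sends nothing and its key is never used.

\begin{definition}[Guarded execution]
Let $D$ consist of the non-silent Byzantine agents and, in a deviation, the members of $C$. The execution is \emph{guarded} if $|D|<N-2t$.
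\end{definition}

Every compliant execution is guarded. If $N>3t+k$ and $|C|\le k$, then so is every deviation. In a guarded deviation $H$ is nonempty.

Each agent $a$ has a public initial balance $\beta_a\ge0$. Each rational agent also has a finite list of \emph{requests}, which reach its protocol in order, at times chosen by the scheduler. A request names a recipient and an amount, and it has a \emph{surplus} $w$. The \emph{ledger} $T$ of an execution is the set of transactions executed by correct agents. A request is \emph{fulfilled} by a transaction in $T$ with the right payer, recipient and amount, and each transaction fulfills at most one request.

For a set $L$ of transactions, $L^a$ denotes those paid by agent $a$, and $L^A$ those paid by members of a set $A$. We write $\inc_a(L)$ and $\out_a(L)$ for the total amounts that $a$ receives and pays in $L$, excluding fees. We also write $r^+=\max\{r,0\}$.

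The system assigns each agent a final \emph{wealth} $W_a$, which consists of its balance and the fee credits that it has earned. A payment buys goods at face value, and fulfilling a request also gives the payer its surplus. The utility of the coalition is therefore
\begin{equation}\label{eq:utility}
u_C=\sum_{a\in C}\bigl(W_a-\beta_a+\out_a(T)-\inc_a(T)\bigr)+w_C-c\,m_C .
\end{equation}
Here $w_C$ is the total surplus of the fulfilled requests of $C$, $m_C$ is the number of messages sent from $C$ to agents outside $C$, and $c>0$ is the cost of a message. Receiving and computing are free. Each transaction pays a fee $\varphi$.

\begin{assumption}\label{ass}
Every request has surplus $w\ge\varphi$. In a compliant execution, no rational agent waits forever for the funds to pay a request.
\end{assumption}

The first part says that agents want to make their payments, as is also assumed in \cite{hearsay}. The second part holds, for example, when initial balances cover the requested amounts and fees. Neither is needed for the correctness results, Theorems~\ref{thm:rb} and~\ref{thm:props}.

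\section{Receipted Broadcast}\label{sec:rb}

A quorum needs only $N-t$ agents, so the others can stay idle. They cannot safely be punished, because they may merely be slow. Receipted Broadcast gives each pair of agents a signed record of the messages between them, so that a slow agent can be paid whenever it catches up.

The objects being broadcast are \emph{items}. An item $m$ has an initiator $p$, a sequence number $s\ge1$, a dependency vector $d\in\mathbb N^N$ with $d[p]=s-1$, and a payload. Its \emph{slot} is $(p,s)$. The primitive has the following properties.

\medskip
\noindent\textbf{Validity.} A correct agent eventually delivers every item that it broadcasts.

\noindent\textbf{Agreement.} An item delivered by one correct agent is eventually delivered by all of them.

\noindent\textbf{Integrity.} A correct agent delivers at most once for each slot. If the initiator is correct, the delivered item is one that the initiator broadcast.

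\subsection{Protocol Description}

The application supplies a deterministic predicate $\valid$. Let $L$ be a set of items with distinct slots. An item $m$ with dependency vector $d$ \emph{extends} $L$ if three conditions hold:
\begin{enumerate}
\item the slot of $m$ is free in $L$;
\item $L$ has an item in every slot $(i,s')$ with $1\le s'\le d[i]$;
\item $\valid(m,P)$ holds, where $P$ is the set of those items, called the \emph{past} of $m$.
\end{enumerate}
A set is \emph{closed} if it can be listed so that each item extends the set of earlier ones. In a finite closed set, the items of each initiator are numbered consecutively from $1$.

A \emph{vote} for an item is a signature on it. A \emph{certificate} is an item together with votes from $N-t$ distinct agents.

\begin{definition}[Log]
A log of agent $i$ is a sequence $\Lambda$ of certificates and \emph{proposals}, where a proposal is an item with initiator $i$. Let $L(\Lambda)$ be the set of items certified in $\Lambda$. The log is \emph{well formed} if the item of each entry extends the set of items certified in earlier entries, and no two proposals share a slot. A proposal is \emph{pending} while its slot is free in $L(\Lambda)$.
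\end{definition}

Each agent $i$ keeps a log $\Lambda_i$ and streams it to every peer, one entry at a time.

\begin{definition}[Channels and receipts]
Each ordered pair $(i,j)$ of distinct agents has a \emph{channel}, with \emph{caller} $i$ and \emph{responder} $j$. Message $2r-1$ of the channel is a \emph{call} from $i$, carrying entry $r$ of its log. Message $2r$ is the \emph{reply} from $j$, which includes $j$'s vote if that entry is a proposal. Message $n$ also carries \emph{receipt $n$}, the sender's signature on $(i,j,n)$. The receipt is \emph{cashable} only by the addressee of the message.
\end{definition}

An agent sends message $n+1$ of a channel only after accepting message $n$. A responder accepts a call if the receipt is the expected one and the entries received so far, including the new one, form a well-formed log of the caller. It then replies at once. If the entry is a certificate for a slot that is free in the responder's own log, the responder also appends it to that log and delivers the item.

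Agent $i$ may broadcast an item of its own when the item extends $L(\Lambda_i)$ and no proposal is pending. It appends the proposal and votes for it. When a pending proposal has $N-t$ votes, $i$ appends the certificate and delivers the item. Algorithm~\ref{alg:rb} in Appendix~\ref{app:alg} gives the rules in full. We write $\Gamma_{ji}$ for the sequence of entries that $i$ has accepted from $j$.

\subsection{Correctness}

\begin{lemma}\label{lem:unique}
In a guarded execution, all certificates for one slot contain the same item. Its initiator is not silent, and if the initiator is correct then it broadcast the item.
\end{lemma}
\begin{proof}
A correct agent $i$ votes for at most one item in each slot $(p,s)$. If $p=i$, this is because $i$ broadcasts only into a free slot, and only when the slots of all its earlier proposals are occupied. If $p\ne i$, it is because $i$ votes only for proposals in $\Gamma_{pi}$, which it has checked to be well formed.

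Two certificates share at least $N-2t>|D|$ signers. Every signer is correct or in $D$, so they share a correct signer, which proves the first claim. That signer either broadcast the item itself or received it as a proposal over the authenticated link from the initiator. This proves the second claim.
\end{proof}

\begin{lemma}\label{lem:logs}
In a guarded execution, let $i$ be correct.
\begin{enumerate}
\item[(a)] At all times $\Lambda_i$ is well formed, and $L(\Gamma_{ji})\subseteq L(\Lambda_i)$ for every $j\neq i$.
\item[(b)] If $j\ne i$ is correct, then for every entry of $\Lambda_i$ the call and the reply on channel $(i,j)$ are eventually sent and accepted.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove (a) by induction on the steps of $i$. A new proposal extends $L(\Lambda_i)$ and has a new slot, by the conditions for broadcasting. When $i$ certifies a pending proposal, the item extended $L(\Lambda_i)$ at the time it was proposed. That set has only grown and the slot is still free, so the item still extends it.

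Now suppose that $i$ accepts a certificate for $m$ from $j$. Then $m$ extends $L(\Gamma_{ji})\subseteq L(\Lambda_i)$. If its slot is occupied in $L(\Lambda_i)$, the occupant is $m$ by Lemma~\ref{lem:unique}. Otherwise $m$ extends $L(\Lambda_i)$, with the same past, and $i$ appends it. Both invariants are preserved.

For (b), suppose that the claim holds for the first $r-1$ entries and that entry $r$ exists. Then $i$ sends the call for entry $r$. The first $r$ entries form a well-formed log by (a), so $j$ accepts the call and replies. The reply has the required receipt and vote, so $i$ accepts it.
\end{proof}

\begin{theorem}\label{thm:rb}
Receipted Broadcast satisfies Agreement and Integrity in every guarded execution, and Validity in every compliant execution.
\end{theorem}
\begin{proof}
An agent delivers only into a free slot, so Integrity follows from Lemma~\ref{lem:unique}. If a correct agent delivers $m$, the certificate is in its log. By Lemma~\ref{lem:logs}, it enters the log of every correct agent, which gives Agreement. In a compliant execution there are at least $N-t$ correct agents, and by Lemma~\ref{lem:logs}(b) a correct initiator obtains all their votes. Its proposal therefore ceases to be pending, and by Lemma~\ref{lem:unique} the item delivered in that slot is the proposed one.
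\end{proof}

\section{The Affidavit Protocol}\label{sec:aff}

Affidavit has one parameter, the profit margin $\delta\ge0$. The price paid for a message and the transaction fee are
\[
\rho=(1+\delta)c,\qquad \varphi=2(N^2-1)\rho .
\]

\subsection{Protocol Description}

A transaction is an item whose initiator is the payer. Its payload consists of a recipient, an amount, and a list of receipts that the payer cashes. An agent executes a transaction as soon as it delivers it. The balance function $\bal$ is defined in Section~\ref{sec:fees}.

\begin{algo}[Affidavit, code for agent $i$]\label{alg:aff}
Let $L=L(\Lambda_i)$ be the set of executed transactions.
\begin{itemize}
\item \textbf{Validity predicate.} For a transaction $tx$ with payer $p$, $\valid(tx,P)$ holds exactly when the amount is nonnegative, the list has at most one receipt per channel, every listed receipt is cashable by $p$, and $\bal_p(P\cup\{tx\})\ge0$.
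\item \textbf{Pay.} When a request is waiting and no proposal is pending, form a transaction $tx$ for the oldest waiting request. Its sequence number is $|L^i|+1$, and its dependencies are $d[p]=|L^p|$ for all $p$. It lists the latest receipt that $i$ has accepted on each channel. If $\valid(tx,L)$ holds, remove the request and broadcast $tx$. Otherwise try again after the next change of state.
\item \textbf{Execute.} Execute each transaction when it is delivered.
\end{itemize}
\end{algo}

\subsection{Transaction Fees and Balance Updates}\label{sec:fees}

Let $L$ be a finite set of transactions. A complete log of agent $i$ has one certificate for each transaction and one proposal for each of its own. Accordingly, we give each channel $e=(i,j)$ the \emph{cap}
\[
\ell_e(L)=\ell_i(L)=|L|+|L^i| .
\]
Let $\nu$ assign a message count $\nu_e\in\mathbb N\cup\{\infty\}$ to each channel. The \emph{credits} of the caller and the responder on $e$ are, respectively,
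\[
\min\{\lceil\nu_e/2\rceil,\ \ell_e(L)\}\qquad\text{and}\qquad\min\{\lfloor\nu_e/2\rfloor,\ \ell_e(L)\}.
\]
Thus each endpoint is credited for its share of the first $\nu_e$ messages, up to the cap. Let $\cred_a(L,\nu)$ be the total credit of $a$ on its $2(N-1)$ channels, and set
\begin{equation}\label{eq:bal}
\bal_a(L,\nu)=\beta_a+\inc_a(L)-\out_a(L)-\varphi|L^a|+\rho\,\cred_a(L,\nu).
\end{equation}
Let $\nu_e(L)$ be the highest number of a receipt for $e$ listed in $L$, or $0$ if there is none. We define $\bal_a(L)=\bal_a(L,\nu(L))$. Balances depend only on the set $L$, so agents need not agree on an order.

The fees pay exactly for all the caps:
\begin{equation}\label{eq:budget}
\rho\sum_e 2\ell_e(L)=2\rho(N-1)\bigl(N|L|+|L|\bigr)=\varphi|L| .
\end{equation}
In particular, two agents cannot create money by signing inflated receipts for each other.

\subsection{Protocol Properties}

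Validity, Agreement and Integrity are defined as in Section~\ref{sec:rb}, with execution in place of delivery. They are the three properties required of Hearsay. Every executed transaction transfers its amount, so there is no separate commit step.

\begin{theorem}\label{thm:props}
Affidavit satisfies Validity in every compliant execution. In every guarded execution it satisfies Agreement and Integrity, no correct agent's executed set gives any agent a negative balance, and the ledger is finite and closed.
\end{theorem}

The first three properties follow from Theorem~\ref{thm:rb}, and the executed set of a correct agent is closed by Lemma~\ref{lem:logs}(a). The next two lemmas complete the proof.

\begin{lemma}\label{lem:solvent}
If $L$ is finite and closed and $\nu\ge\nu(L)$, then $\bal_a(L,\nu)\ge0$ for all $a$, and $\sum_a\bal_a(L,\nu)\le\sum_a\beta_a$.
\end{lemma}
\begin{proof}
Transfers cancel in the sum, so the second claim follows from \eqref{eq:budget}. The first is immediate if $L^a$ is empty. Otherwise let $tx$ be the last transaction of $a$ in $L$, and let $P$ be its past. Then $\bal_a(P\cup\{tx\})\ge0$ and $L^a\subseteq P\cup\{tx\}\subseteq L$. Passing from $P\cup\{tx\}$ to $(L,\nu)$ leaves the payments and fees of $a$ unchanged. It cannot decrease the incoming payments, the message counts or the caps.
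\end{proof}

\begin{lemma}\label{lem:finite}
The ledger of a guarded execution is finite.
\end{lemma}
\begin{proof}
Suppose that the correct agents have $M$ requests, of total amount $X$. Let $L$ be the executed set of a correct agent $i$ at some time. By Integrity, agents that are not correct pay at least $|L|-M$ of the fees in $L$ and receive at most $X$ from correct agents. The caps on $i$'s own credits total at least $|L|$, so by \eqref{eq:budget} the credits of all other agents are worth at most $(\varphi-\rho)|L|$. Summing the balances of the agents that are not correct, Lemma~\ref{lem:solvent} gives
\[
0\le\sum_a\beta_a+X-\varphi(|L|-M)+(\varphi-\rho)|L| .
\]
Hence $\rho|L|\le\sum_a\beta_a+X+\varphi M$ at all times.
\end{proof}

\subsection{Implications of Theorem~\ref{thm:props}}

In a guarded execution, all correct agents end with the same finite ledger $T$, so we can now define wealth. A correct agent \emph{holds} the receipts that it has accepted. A deviating member of $C$ holds every receipt cashable by it that it obtains by any means. Let $\bar\nu_e$ be the supremum of the numbers of the receipts for $e$ that are listed in $T$ or held by a rational agent, or $0$ if there is none. We set
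\[
W_a=\bal_a(T,\bar\nu).
\]
This counts the credits that the holders' next payments would convert into balance. Remark~\ref{rem:liquid} treats a stricter convention. By Lemma~\ref{lem:solvent}, wealths are nonnegative and total at most the initial supply.

\begin{corollary}\label{cor:count}
Consider a compliant execution under Assumption~\ref{ass}. The transactions of rational payers in $T$ correspond one-to-one to their requests. The final log of each rational agent $i$ has $\ell_i(T)$ entries. On a channel $e$ between rational agents, each endpoint sends exactly $\ell_e(T)$ messages and has credit $\ell_e(T)$.
\end{corollary}
\begin{proof}
By Validity and Assumption~\ref{ass}, each request in turn is broadcast and executed. By Integrity, rational payers have no other transactions in $T$. So $\Lambda_i$ ends with $|T|$ certificates and $|T^i|$ proposals. By Lemma~\ref{lem:logs}(b), a channel $e$ between rational agents carries exactly $2\ell_e(T)$ messages, and its caller holds the receipt for the last one.
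\end{proof}

By \eqref{eq:budget}, a fault-free run uses exactly $2(N^2-1)$ messages per transaction. Each message contains $O(N)$ signatures.

\section{Incentive Analysis}\label{sec:inc}

Fix $B$, $C$, the initial balances and the requests, and put $K=|C|$ and $h=|H|$. Consider a guarded execution, and abbreviate $\ell_e(T)$ to $\ell_e$. For a channel $e$ with exactly one endpoint in $C$, let $x_e$ be the number of messages that this endpoint sends on $e$, and let $y_e$ be its credit under $(T,\bar\nu)$. If the other endpoint is loyal, let $z_e$ be the number of those messages that it accepts.

No protocol can stop Byzantine agents from rewarding a deviation. Outright gifts lie outside \eqref{eq:utility}, but three ways of favoring a coalition remain. Byzantine agents can issue transactions on which it earns fees, acknowledge its messages, and acknowledge messages that it never sent. The following quantity adds up these three sources of income.

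\begin{definition}[Subsidy]
Let $\lambda=2\delta cKh+2\rho K(K-1)$. The \emph{subsidy} of an execution is
\[
S=\lambda|T^B|+\sum_{e\text{ between }C\text{ and }B}\bigl(\delta c\,y_e+c\,(y_e-x_e)^+\bigr)\ \ge\ 0 .
\]
\end{definition}

\begin{definition}[Shortfall]
The \emph{shortfall} $\Delta$ of an execution is the number of unfulfilled requests of rational agents, plus the sum of $(\ell_e-z_e)^+$ over the channels between $C$ and $H$.
\end{definition}

Thus $\Delta=0$ means that every request is fulfilled and that every loyal agent gets its full number of messages from the coalition. We can now state our main result.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds. Let $E$ be any compliant execution of Affidavit, and let $E'$ be any guarded deviation by $C$. The schedules and the Byzantine behaviors in $E$ and $E'$ need not be related. Then
\[
u_C(E')-u_C(E)\ \le\ 2|B||C|\,c+\bigl(S(E')-S(E)\bigr)-\delta c\,\Delta(E').
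\]
\end{theorem}

We compare both executions with a single benchmark. Put
\[
\lambda_H=\lambda+\delta cK,\qquad \lambda_C=\lambda+\delta ch+2\rho(K-1).
\]
Since $K,h\ge1$, both are at least $\delta c$. Since $\delta c\le\rho$ and $h+K-1\le N-1$, we also have
\[
\lambda_C\le2\rho(N-1)(K+1)\le\varphi .
\]
The benchmark is
\[
U=\sum_{\text{requests of }C}(w-\varphi+\lambda_C)+\sum_{\text{requests of }H}\lambda_H .
\]
It does not depend on the execution, and by Assumption~\ref{ass} each of its terms is at least $\delta c$.

Two identities will be used in both comparisons. Substituting \eqref{eq:bal} into \eqref{eq:utility} gives
\begin{equation}\label{eq:u2}
u_C=w_C-\varphi|T^C|+\Bigl(\rho\sum_{a\in C}\cred_a(T,\bar\nu)-c\,m_C\Bigr).
\end{equation}
We will evaluate the bracket channel by channel. Next, substituting $\ell_i=|T|+|T^i|$ gives
\begin{align}
\Phi&:=\delta c\sum_{a\in C}\sum_{j\in H}(\ell_a+\ell_j)+\rho\sum_{a\in C}\sum_{j\in C\setminus\{a\}}(\ell_a+\ell_j)\notag\\
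&=\delta c\bigl(2Kh|T|+h|T^C|+K|T^H|\bigr)+2\rho(K-1)\bigl(K|T|+|T^C|\bigr)\notag\\
&=\lambda|T^B|+\lambda_H|T^H|+\lambda_C|T^C| .\label{eq:phi}
\end{align}
The theorem is obtained by subtracting the second of the following lemmas from the first.

\begin{lemma}\label{lem:ceiling}
In every guarded deviation, $u_C\le U+S-\delta c\,\Delta$.
\end{lemma}
\begin{proof}
Fix $a\in C$ and one of its channels $e$, whose other endpoint is $j$. We bound the contribution of $a$ on $e$ to the bracket in \eqref{eq:u2}. Messages that belong to no channel only lower the utility.

If $j\in C$, the contribution is at most $\rho\ell_e$, because of the cap.

If $j\in B$, the contribution is $\rho y_e-cx_e=\delta c\,y_e+c(y_e-x_e)$. This is at most the term for $e$ in $S$.

Now let $j\in H$. A receipt for $e$ that is cashable by $a$ bears the signature of $j$, so $j$ sent the corresponding message. A receipt that is cashable by $j$ counts toward $\bar\nu_e$ only if $j$ holds it or a transaction of $j$ lists it. In both cases $j$ accepted it, using Integrity for the second. Hence, if $\bar\nu_e>0$, then $j$ sent or accepted message $\bar\nu_e$. Since $j$ handles the channel in order, it accepted every message of $a$ numbered at most $\bar\nu_e$. So $y_e\le\min\{z_e,\ell_e\}$. Links are authenticated, so $z_e\le x_e$. The contribution is therefore
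\[
\rho y_e-cx_e\ \le\ \delta c\,y_e\ \le\ \delta c\,\ell_e-\delta c\,(\ell_e-z_e)^+ .
\]

The terms $\rho\ell_e$ and $\delta c\,\ell_e$ add up to $\Phi$. By \eqref{eq:u2} and \eqref{eq:phi},
\[
u_C\le\bigl(w_C-(\varphi-\lambda_C)|T^C|\bigr)+\lambda_H|T^H|+S-\delta c\sum_{e\text{ between }C\text{ and }H}(\ell_e-z_e)^+ .
\]
We have $\varphi\ge\lambda_C$, and $|T^C|$ is at least the number of fulfilled requests of $C$. By Integrity, $|T^H|$ equals the number of fulfilled requests of $H$. So the first two terms are at most the part of $U$ that comes from fulfilled requests. Each unfulfilled request contributes at least $\delta c$ to $U$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:floor}
In every compliant execution, $u_C\ge U+S-2|B||C|c$.
\end{lemma}
\begin{proof}
By Corollary~\ref{cor:count}, the channels between rational agents contribute exactly $\Phi$ to the bracket in \eqref{eq:u2}. By the same corollary and \eqref{eq:phi},
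\[
w_C-\varphi|T^C|+\Phi=U+\lambda|T^B| .
\]
Let $e$ be a channel between $a\in C$ and $j\in B$. We claim that $y_e\ge x_e-1$. This is trivial if $x_e\le1$, so assume $x_e\ge2$.

Suppose that $a$ is the caller. Before its last call, it accepted receipt $2(x_e-1)$. Also $x_e\le\ell_e$, because its final log has $\ell_e$ entries. Hence $y_e\ge x_e-1$.

Suppose that $a$ is the responder. It accepted $x_e$ calls, so it holds receipt $2x_e-1$, and $y_e\ge\min\{x_e-1,\ell_e\}$. The accepted entries form the well-formed log $\Gamma_{ja}$. By Lemma~\ref{lem:logs}(a), its certificates are for distinct members of $T$. Its proposals have distinct slots $(j,s)$, and each has $s\le|T^j|+1$ because its past lies in $T$. So $x_e\le|T|+|T^j|+1=\ell_e+1$, and again $y_e\ge x_e-1$.

By the claim, $e$ contributes
\[
\delta c\,y_e+c(y_e-x_e)\ \ge\ \delta c\,y_e+c(y_e-x_e)^+-c .
\]
Summing over the $2|B||C|$ channels between $C$ and $B$ proves the lemma.
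\end{proof}

Theorem~\ref{thm:main} holds for every pair of executions. It therefore also holds in expectation, for randomized strategies and under any beliefs supported on guarded executions.

\begin{corollary}\label{cor:eq}
Under Assumption~\ref{ass}, Affidavit has the following properties.
\begin{enumerate}
\item[(a)] \emph{No faults.} If $B=\emptyset$ and $|C|<N-2t$, then no deviation gives $C$ more than any compliant execution. If $\delta>0$, every deviation with positive shortfall gives strictly less.
\item[(b)] \emph{Faults that do not reward the deviation.} If $N>3t+k$, $|C|\le k$ and $S(E')\le S(E)$, then $u_C(E')\le u_C(E)+2t|C|c$. If also $\delta>2tk$, every such deviation with positive shortfall is strictly worse than $E$.
\item[(c)] \emph{Worst-case payoffs.} Let $|C|<N-2t$, and fix $B$, which may be known to $C$. Value a strategy by the infimum of its expected utility over Byzantine behaviors and schedules. Then no strategy of $C$ beats the protocol by more than $2|B||C|c$.
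\item[(d)] \emph{Fees at cost.} Let $\delta=0$, $|C|=1$ and $N\ge3t+2$. Suppose that Byzantine agents never sign or cash a receipt that covers a message the deviator did not send. Whatever else they do, the deviator gains at most $2tc$.
\end{enumerate}
\end{corollary}
\begin{proof}
In (a), (b) and (d), every deviation is guarded, so Theorem~\ref{thm:main} applies. In (a) both subsidies are zero, and (b) is immediate. In (d) we have $\lambda=0$, and $y_e\le x_e$ on the channels between $C$ and $B$, so $S(E')=0$.

For (c), let any strategy of $C$ face silent Byzantine agents. The deviation is guarded. By Lemma~\ref{lem:unique}, $T^B$ is empty. Byzantine agents thus neither sign nor cash receipts, so $S=0$, and Lemma~\ref{lem:ceiling} bounds the value of the strategy by $U$. By Lemma~\ref{lem:floor} and $S\ge0$, the protocol has value at least $U-2|B||C|c$.
\end{proof}

None of these bounds depends on the number of requests, so the gain per request tends to zero as that number grows. Part (c) applies at the resilience of Hearsay, $N=3t+1$, and there it covers coalitions of up to $t$ agents.

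\begin{remark}\label{rem:hearsay}
Hearsay does not satisfy part (a), even for one agent and up to an additive constant. Suppose that $B=\emptyset$ and that an agent withholds its \emph{echo} and \emph{ready} messages from one peer. Retaliation cuts only that link, and every quorum still forms without it. Fees are credited to everyone on execution, so the agent keeps its income and saves two messages per transaction. The analysis in \cite{hearsay} excludes this deviation by assuming that agents give enough weight to the worst case.
\end{remark}

\begin{remark}\label{rem:liquid}
One may prefer to count toward $W_a$ only the receipts that are listed in $T$ or held by $a$ itself. Lemma~\ref{lem:ceiling} remains true, since wealth can only decrease and credits on channels with Byzantine agents are unchanged. In Lemma~\ref{lem:floor}, a member loses at most the credit for its last reply to each rational caller. The bound in Theorem~\ref{thm:main} then grows by at most $(N-1)|C|\rho$, which is still independent of the number of transactions.
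\end{remark}

\section{Lower Bounds}\label{sec:lower}

We now ask how far the parameters of Affidavit can be improved. A \emph{monetary system with fee $\varphi$} is a deterministic protocol, together with a notion of wealth, that has the following properties for all initial balances and request lists.
\begin{enumerate}
\item[(M1)] Compliant executions satisfy Agreement. In them, a payment of a rational agent is executed only after it was requested. If the initial balance of a rational agent covers its requested amounts plus $\varphi$ per request, then all rational agents execute all its requests.
\item[(M2)] Wealths are determined by the initial balances and by what the rational agents receive. Whenever at most $t$ agents depart from the protocol, wealths are nonnegative and total at most the initial supply.
\item[(M3)] The protocol is quiescent. Agents act only at the start and on receiving a message or request, and in a compliant execution the rational agents send finitely many messages.
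\end{enumerate}
The last part of (M1) excludes locked collateral. Affidavit satisfies (M1) and (M2) by Section~\ref{sec:aff}. It satisfies (M3) because $T$ is finite and, by the count in the proof of Lemma~\ref{lem:floor}, a correct agent sends at most $\ell_e+1$ messages on any channel $e$.

\begin{theorem}\label{thm:lower}
Every monetary system with fee $\varphi$ has the following limitations.
\begin{enumerate}
\item[(a)] Let $N\le3t+k$ and $X>\varphi$. Some coalition of at most $k$ agents with total balance $X$, helped by $t$ Byzantine agents with no money, can make each of two loyal agents execute an incoming payment of $X-\varphi$. The coalition sends no more messages than in two compliant executions with one request each.
\item[(b)] There are a compliant execution and a deviation by one agent, in which the Byzantine agents send exactly the same messages, such that the agent gains at least $tc$.
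\item[(c)] Suppose that, when $B=\emptyset$, the gain of a single deviating agent is bounded independently of the balances and requests. Then $\varphi\ge ct^2/4$.
\end{enumerate}
\end{theorem}

The proofs are in Appendix~\ref{app:proofs}. Part (a) uses the classical partition argument \cite{brachatoueg}. Part (b) shows that a payer must contact many agents before any of them has heard from it, and then makes those agents ignore it. Part (c) applies the isolation argument of Dolev and Reischuk \cite{dolevreischuk} to each payment of a long fault-free run, and then observes that the fees must cover the resulting traffic.

\section{Discussion and Future Work}\label{sec:future}

Affidavit pays for each message separately, so an agent has a reason to send it even when no quorum depends on it. This is what removes the assumption on beliefs and extends the analysis to coalitions. Several questions remain.

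\paragraph{Stronger Game Theoretic Guarantees.} The subsidy can grow with the traffic, and Theorem~\ref{thm:main} bounds only what a coalition obtains beyond it. It would be useful to know how little influence Byzantine agents can be left with. We also do not prove a sequential equilibrium, since we prescribe no behavior for a coalition that has already deviated. Deposits deter forks in consensus protocols \cite{trap}, and they may allow one to pass the threshold of Theorem~\ref{thm:lower}(a).

\paragraph{Richer Costs.} We charge only for sending. The cost of checking transactions, which \cite{hearsay} discusses, is not covered by our theorem. Neither is the cost of discarding unwanted messages.

\paragraph{Optimizations.} Each channel carries one log entry per round trip, which limits throughput. Allowing several unanswered calls would raise both the throughput and the exposure to faulty peers. The best trade-off is open, as is the exact constant between $tc$ and $2tc$.

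\begin{thebibliography}{99}
\small
\bibitem{adgh19} I. Abraham, D. Dolev, I. Geffner, J. Y. Halpern. Implementing mediators with asynchronous cheap talk. PODC 2019.
\bibitem{adgh06} I. Abraham, D. Dolev, R. Gonen, J. Y. Halpern. Distributed computing meets game theory: robust mechanisms for rational secret sharing and multiparty computation. PODC 2006.
\bibitem{bar} A. Aiyer, L. Alvisi, A. Clement, M. Dahlin, J.-P. Martin, C. Porth. BAR fault tolerance for cooperative services. SOSP 2005.
\bibitem{pivotal} Y. Amoussou-Guenou, B. Biais, M. Potop-Butucaru, S. Tucci-Piergiovanni. Rationals vs Byzantines in consensus-based blockchains. arXiv:1902.07895, 2019.
\bibitem{fairness} Y. Amoussou-Guenou, A. Del Pozzo, M. Potop-Butucaru, S. Tucci-Piergiovanni. Correctness and fairness of Tendermint-core blockchains. arXiv:1805.08429, 2018.
\bibitem{auvolat} A. Auvolat, D. Frey, M. Raynal, F. Ta\"iani. Money transfer made simple: a specification, a generic algorithm, and its proof. arXiv:2006.12276, 2020.
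\bibitem{brick} Z. Avarikioti, E. Kokoris-Kogias, R. Wattenhofer, D. Zindros. Brick: asynchronous payment channels. arXiv:1905.11360, 2019.
\bibitem{fastpay} M. Baudet, G. Danezis, A. Sonnino. FastPay: high-performance Byzantine fault tolerant settlement. AFT 2020.
\bibitem{bracha} G. Bracha. Asynchronous Byzantine agreement protocols. \emph{Information and Computation} 75(2), 1987.
\bibitem{brachatoueg} G. Bracha, S. Toueg. Asynchronous consensus and broadcast protocols. \emph{J. ACM} 32(4), 1985.
\bibitem{bartheory} A. Clement, J. Napper, H. Li, J.-P. Martin, L. Alvisi, M. Dahlin. A theory of BAR games. Technical Report TR-06-63, University of Texas at Austin, 2006.
\bibitem{collins} D. Collins et al. Online payments by merely broadcasting messages. DSN 2020.
\bibitem{dolevreischuk} D. Dolev, R. Reischuk. Bounds on information exchange for Byzantine agreement. \emph{J. ACM} 32(1), 1985.
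\bibitem{bfm} E. Fassman, M. Kelkar, B. Marsh, K. Wu. Bandwidth fee mechanisms for certified transaction dissemination. arXiv:2610.00697, 2026.
\bibitem{hearsay} Y. Georghiades, R. Streit, V. Garg. Who needs consensus? A distributed monetary system between rational agents via Hearsay. arXiv:2104.07574, 2021.
\bibitem{guerraoui} R. Guerraoui, P. Kuznetsov, M. Monti, M. Pavlovi\v{c}, D.-A. Seredinschi. The consensus number of a cryptocurrency. PODC 2019.
\bibitem{flexible} D. Malkhi, K. Nayak, L. Ren. Flexible Byzantine fault tolerance. CCS 2019.
\bibitem{nakamoto} S. Nakamoto. Bitcoin: a peer-to-peer electronic cash system. 2008.
\bibitem{fruit} R. Pass, E. Shi. FruitChains: a fair blockchain. PODC 2017.
\bibitem{trap} A. Ranchal-Pedrosa, V. Gramoli. TRAP: the bait of rational players to solve Byzantine consensus. AsiaCCS 2022.
\bibitem{reiter} M. K. Reiter. Secure agreement protocols: reliable and atomic group multicast in Rampart. CCS 1994.
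\bibitem{payword} R. L. Rivest, A. Shamir. PayWord and MicroMint: two simple micropayment schemes. Security Protocols Workshop 1996.
\bibitem{posbft} Towards achieving incentive guarantees for proof-of-stake BFT consensus. arXiv:2612.30737, 2026.
\bibitem{nbart} X. Vila\c{c}a, O. Denysyuk, L. Rodrigues. Asynchrony and collusion in the N-party BAR transfer problem. arXiv:1204.4044, 2012.
\bibitem{friends} E. L. Wong, L. Alvisi. What's a little collusion between friends? PODC 2013.
\bibitem{regret} E. L. Wong, I. Levy, L. Alvisi, A. Clement, M. Dahlin. Regret freedom isn't free. OPODIS 2011.
\bibitem{sprite} S. Zhong, J. Chen, Y. R. Yang. Sprite: a simple, cheat-proof, credit-based system for mobile ad-hoc networks. INFOCOM 2003.
\end{thebibliography}

\appendix

\section{Receipted Broadcast Algorithm}\label{app:alg}

\begin{algo}[Receipted Broadcast, code for agent $i$]\label{alg:rb}
The sequences $\Lambda_i$ and $\Gamma_{ji}$ start empty, and the counters $\mathit{sent}_j$ and $\mathit{done}_j$ start at $0$, for all $j\ne i$. Each rule is atomic. Votes and receipts carry distinct tags, so that neither can be used as the other.
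\begin{enumerate}
\item \textbf{Broadcast}$(m)$. This requires that $m$ has initiator $i$, that $m$ extends $L(\Lambda_i)$, and that no proposal in $\Lambda_i$ is pending. Append the proposal $m$ to $\Lambda_i$ and record a vote for $m$.
\item \textbf{Whenever} $\mathit{sent}_j=\mathit{done}_j<|\Lambda_i|$. Increase $\mathit{sent}_j$ by one, and let $r$ be its new value. Send $j$ a call containing entry $r$ of $\Lambda_i$ and a signature on $(i,j,2r-1)$.
\item \textbf{On a call from $j$} with entry $\eta$. Let $r=|\Gamma_{ji}|+1$. Accept the call if it has $j$'s signature on $(j,i,2r-1)$ and if $\Gamma_{ji}$ followed by $\eta$ is a well-formed log of $j$. On accepting:
\begin{enumerate}
\item append $\eta$ to $\Gamma_{ji}$ and keep the receipt;
\item if $\eta$ is a certificate whose slot is free in $L(\Lambda_i)$, append it to $\Lambda_i$ and deliver its item;
\item send $j$ a reply containing a signature on $(j,i,2r)$ and, if $\eta$ is a proposal, a vote for it.
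\end{enumerate}
\item \textbf{On a reply from $j$.} Let $r=\mathit{sent}_j$. Accept the reply if $\mathit{done}_j=r-1$, if it has $j$'s signature on $(i,j,2r)$, and, when entry $r$ of $\Lambda_i$ is a proposal, if it has $j$'s vote for that proposal. On accepting, keep the receipt and any vote, and set $\mathit{done}_j=r$.
\item \textbf{Whenever} a pending proposal has $N-t$ votes. Append its certificate to $\Lambda_i$ and deliver its item.
\end{enumerate}
A message that is not accepted is discarded.
\end{algo}

\section{Deferred Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Partition the agents into sets $H_1$, $H_2$ and $B$ of size $t$ and a set $C$ of size $N-3t$. Then $1\le|C|\le k$. Give one agent $p\in C$ the balance $X$, and give all others $0$. Choose $j_1\in H_1$ and $j_2\in H_2$.

For $r\in\{1,2\}$, let $E_r$ be a compliant execution in which the agents of $H_{3-r}$ are Byzantine and silent, and the only request is for $p$ to pay $X-\varphi$ to $j_r$. By (M1), $j_r$ executes this payment in a finite prefix of $E_r$.

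Now let $H_1\cup H_2$ be loyal, and let every agent of $B\cup C$ run two copies of the protocol. Copy $r$ of $p$ is given the request of $E_r$. Each copy $r$ exchanges messages only with $H_r$ and with the other copies $r$. The scheduler reproduces both prefixes, delaying all messages between $H_1$ and $H_2$ until they are complete. No forgery is needed, because $E_r$ uses no signature of $H_{3-r}$. Afterwards the agents of $B\cup C$ stop.

The agents of $H_r$ see exactly the chosen prefix of $E_r$, so both $j_1$ and $j_2$ execute their incoming payments. Every message sent by $C$ is one that it sends in $E_1$ or $E_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $p$ have one request, covered by its initial balance, and let there be no other requests. Run the protocol at all agents. Let the request arrive, withhold every message sent by $p$, and deliver all other messages. Let $A$ be the set of agents to which $p$ ever sends a message in this run.

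We claim that $|A|>t$. Suppose otherwise. To the agents outside $A$, the run looks like a compliant execution in which the agents of $A$ are Byzantine and discard the messages of $p$. By (M1), some agent $j\notin A\cup\{p\}$ executes the payment after a finite prefix. Nobody hears from $p$ during this prefix. The other agents therefore take the same steps in a fault-free execution in which $p$ has no request and its messages are delayed past the prefix. In that execution $j$ executes a payment that was never requested, contradicting (M1).

Take a finite prefix in which $p$ has sent messages to at least $t$ agents, and let $B$ consist of $t$ of them. Extend the prefix to a compliant execution $E$ in which the agents of $B$ discard all messages from $p$ and otherwise follow the protocol. Let $E'$ be the same execution, except that $p$ omits its messages to $B$. The Byzantine agents send the same messages in both, and every rational agent receives the same messages and requests. So the ledgers are equal, and by (M2) the wealths are equal. Agent $p$ sends at least $t$ fewer messages in $E'$, and by (M3) its cost in $E$ is finite. It therefore gains at least $tc$.
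\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Let $R$ bound the gain, and fix $n\ge1$. Give an agent $p$ the balance $n\varphi+1$ and $n$ requests of amount $1/n$. The other agents have no money and no requests. Choose a set $Q$ of $q=\lfloor(t+1)/2\rfloor$ agents other than $p$. Then $1\le q\le t$.

We build a fault-free compliant execution $E$. First deliver all initial messages until none is in transit. Then run $n$ phases, each with two stages. In the first stage the next request arrives, and messages not addressed to $Q$ are delivered until none of them remains. In the second stage all messages are delivered until none remains.

To the agents outside $Q$, the first stage looks like a compliant execution in which the current request is the last one and $Q$ has just crashed. By (M3) the stage ends, and by (M1) every agent outside $Q$ has then executed the new payment. The second stage also ends, by (M3).

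Fix a phase and an agent $j\in Q$. Let $A_j$ be the set of agents that send a message to $j$ during the first stage. It is disjoint from $Q$, whose members take no step in that stage. We claim that $|A_j|\ge t+2-q$.

Suppose otherwise. Then $A_j\cup(Q\setminus\{j\})$ has at most $t$ members. Make these agents Byzantine, and let the current request be the last. The agents of $Q\setminus\{j\}$ crash at the start of the phase, and those of $A_j$ omit their messages to $j$. The execution then ends with the first stage. Agent $j$ is rational and takes no step in the phase. By (M1), applied to $E$, it had not executed the new payment earlier, so it never does. Since $|Q\cup A_j|\le t+1<N$, some rational agent outside $Q\cup A_j$ has executed the payment. This contradicts Agreement and proves the claim.

Hence, in each phase, agents other than $p$ send at least $q(t+1-q)\ge t^2/4$ messages. They start with no money and make no payments, so \eqref{eq:utility} and (M2) give
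\[
\sum_{a\ne p}u_{\{a\}}(E)\ \le\ n\varphi+1-cnt^2/4 .
\]
Any agent $a\ne p$ can instead send nothing. Under every schedule its wealth is then nonnegative by (M2), and by (M1) other agents pay it at most $1$ in total. Its utility is thus at least $-1$, and so $u_{\{a\}}(E)\ge-1-R$. Summing over $a\ne p$ gives
\[
n\varphi+1-cnt^2/4\ \ge\ -(N-1)(1+R).
\]
Dividing by $n$ and letting $n\to\infty$ yields $\varphi\ge ct^2/4$.
\end{proof}

\end{document}
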